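# Efficiency bound of marginal model with subgroup auxiliary information and many repeated measurements

Claude

*Autonomous unpublished manuscript*

**Summary**

Efficient estimation of a marginal model requires the inverse of the within-subject covariance matrix. Efficient use of subgroup means requires the inverse of a second covariance matrix. We determine what can be achieved when these matrices are unknown and the number $q$ of measurements is proportional to the number $n$ of subjects, the case $q>n$ included. For the normal linear marginal model, we derive an exact asymptotic lower bound for all estimators. In this bound each inverse covariance matrix is replaced by an explicit functional of its spectrum and of its alignment with the design. We construct a generalized method of moments estimator that attains the bound without knowing the spectrum or the alignment. For between-subject and exchangeable designs, the classical efficiency bound turns out to be attainable only when ordinary least squares already attains it. A $\chi^2$ test that requires no correlation structure is also established.

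*Key words:* Auxiliary information; Efficiency bound; Generalized method of moments; Longitudinal data; Quadratic inference function; Random matrix.

## 1 Introduction

The generalized estimating equations (GEE) of Liang and Zeger (1986) are consistent under any working correlation, but their efficiency depends on that choice. Qu et al. (2000) reduced this dependence with the quadratic inference function (QIF), which combines the equations generated by several basis matrices. Qu and Lindsay (2003) generated the equations from powers of the sample covariance matrix. When $q$ is fixed, the covariance can be estimated consistently and the bound of Chamberlain (1987) is attainable. For larger $q$, estimating it has a cost. In the growth curve model, the variance formula of Rao (1967) shows that weighting by the inverse sample covariance retains a fraction of about $1-q/n$ of the information.

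Summary information from other studies is a second source of efficiency; see Chatterjee et al. (2016) and Huang et al. (2016). He et al. (2018) introduced subgroup means into the marginal model. They appended $Kq$ auxiliary equations to the QIF, where $K$ is the number of subgroups, and showed that the information increases by a term $B_2^T\Sigma_2^{-1}B_2$. Hu et al. (2022) derived efficiency bounds for data fusion, and Huang et al. (2026) compared different forms of summaries. These results keep the dimension of the summary fixed. For longitudinal data, however, that dimension grows with the length of follow-up, and a table of means does not report $\Sigma_2$. The weight matrix of He et al. (2018) is singular once $Kq>n$.

The closest results for $q$ proportional to $n$ concern covariance estimation. Ledoit and Péché (2011) found the best rescaling of the sample eigenvalues for estimating a covariance matrix or its inverse. Ledoit and Wolf (2017) optimized such rescalings for a portfolio whose signal has a random direction. They optimize within a class of covariance estimators, and so give no lower bound for arbitrary estimators of a regression coefficient. Moreover, subgroup means are fixed vectors, which may be aligned with the covariance matrix in any way.

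In this paper we obtain such a bound, for the regression equations and the auxiliary equations together, and we attain it. To our knowledge the bound is new even without auxiliary information. We remove the unknown eigenvectors by invariance, a device that Chamberlain (2007) used for many instruments. The main difficulty is that the resulting likelihood is an integral over an orthogonal group of growing dimension. We identify its score without evaluating the integral, by a deterministic inequality for gradients of invariant convex functions.

Section 2 presents the model, the estimator and the large sample results. Section 3 evaluates the bound in closed form in an example, and Section 4 discusses its scope. The conditions and proofs are in the Appendix.

## 2 Main Results

### 2.1 Marginal Model and Auxiliary Information

For $i=1,\dots,n$, let $Y_i$ be a $q$-vector of responses and $X_i$ a $q\times p$ covariate matrix. We assume
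$$Y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i\sim N_q(0,\Sigma),\qquad q/n\to c\in(0,\infty).\tag{1}$$
The errors are independent of each other and of the covariates, and $\Sigma$ is unknown.

We study (1) both with and without auxiliary information. In the first case, subject $i$ belongs to a subgroup $k(i)\in\{1,\dots,K\}$, subgroup $k$ has $n_k$ members, and its mean response $\phi_k$ is known. As in the simulation model of He et al. (2018), $X_i=(Z_i,U_{k(i)})$. The known matrix $U_k$ contains the subgroup and time terms. The $Z_i$ are independent normal time-varying covariates with unknown subgroup means and an unknown covariance $\Gamma$. Write $\beta=(\beta_1,\beta_2^T)^T$ with $\beta_1\neq0$. The auxiliary information then states that
$$Z_i\sim N_q\{\zeta_{k(i)}(\beta),\Gamma\},\qquad \zeta_k(\beta)=(\phi_k-U_k\beta_2)/\beta_1.\tag{2}$$
Put $\bar X_k=(\zeta_k(\beta_0),U_k)$, where $\beta_0$ is the true value. If $\Sigma$ and $\Gamma$ were known, the information would be
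$$\sum_i\mathrm E(X_i^T\Sigma^{-1}X_i)+\beta_{01}^{-2}\sum_kn_k\bar X_k^T\Gamma^{-1}\bar X_k.\tag{3}$$
The second term corresponds to $nB_2^T\Sigma_2^{-1}B_2$. Without auxiliary information, all terms involving $\Gamma$ are dropped.

Let $V=(v_1,\dots,v_r)$ be a known $q\times r$ matrix with orthonormal columns, where $r\ge0$ is fixed, and let $P_\perp=I-VV^T$. The intended choice spans the directions that the design singles out: the vector of ones, the time trends and the $\phi_k$. Let $\mathcal O$ be the group of orthogonal matrices with $OV=V$. An analyst with no structural knowledge of the correlation has no reason to prefer one member of the orbit $\{O\Sigma O^T:O\in\mathcal O\}$ to another. We write $\bar P_\beta$ for the law of the data when $\Sigma$ and $\Gamma$ are rotated by independent Haar elements of $\mathcal O$.

Let $H$ be the limiting distribution of the eigenvalues of $\Sigma$. Let $\nu$ be the limit of the $r\times r$ matrix measure $V^T1(\Sigma\in\cdot)V$, which records the alignment of $V$ with $\Sigma$. For $\operatorname{Im}z>0$, define $m(z)$ in the upper half-plane, and probability measures $Q_t$ on $[0,\infty)$, by
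$$z=-\frac1{m(z)}+c\int\frac{t\,H(dt)}{1+t\,m(z)},\qquad \int\frac{Q_t(d\lambda)}{\lambda-z}=-\frac1{z\{1+t\,m(z)\}}.\tag{4}$$
Then $F=\int Q_t\,H(dt)$ is the Marchenko–Pastur limit of the sample eigenvalues. The kernel $Q_t$ describes how a population eigenvector with eigenvalue $t$ spreads over the sample eigenvectors (Ledoit and Péché, 2011).

Define the $r\times r$ matrix $\mathcal I(\nu)$ by
$$u^T\mathcal I(\nu)u=\sup_\psi\iint\lambda\,\{2u/t-\psi(\lambda)\}^T\nu(dt)\,\psi(\lambda)\,Q_t(d\lambda),\tag{5}$$
where $\psi$ ranges over $\mathbb R^r$-valued polynomials. The right side is the squared norm of a projection of $u/t$, so it is a quadratic form in $u$. The scalar $\mathcal I(H)$ is defined in the same way, with $H$ in place of $\nu$. Put
$$\Sigma^\sharp=V\mathcal I(\nu)V^T+\mathcal I(H)P_\perp,$$
and define $\Gamma^\sharp$ likewise from the spectral limits of $\Gamma$. We shall show that (3) must be replaced by
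$$J=J_1+J_2=\sum_i\mathrm E(X_i^T\Sigma^\sharp X_i)+\beta_{01}^{-2}\sum_kn_k\bar X_k^T\Gamma^\sharp\bar X_k.\tag{6}$$

### 2.2 GMM Estimator with Auxiliary Information

Let $\tilde\beta$ be the ordinary least squares estimator and let $G=\sum_iX_i^TX_i$. We use two blocks of equations, indexed by $s$.

- For $s=1$, put $R_i(\beta)=Y_i-X_i\beta$ and $\dot\mu_i=X_i$.
- For $s=2$, put $R_i(\beta)=Z_i-\zeta_{k(i)}(\beta)$, and let $\dot\mu_i$ be $\partial\zeta_{k(i)}/\partial\beta^T$ evaluated at $\tilde\beta$.

In each block let $S(\beta)=n^{-1}\sum_iR_i(\beta)R_i(\beta)^T$.

Let $\mathcal M$ be a finite set of basis matrices that contains $\mathcal M_0=\{I\}\cup\{v_jv_{j'}^T:j,j'\le r\}$. The usual QIF basis matrices, scaled to have bounded norm, may be added. Let $g_s(\beta)$ stack the $p$-vectors
$$\sum_i\dot\mu_i^TM^TS(\beta)^lR_i(\beta),\qquad M\in\mathcal M,\quad l=0,\dots,L.$$
Let $\hat B_s=-\partial g_s/\partial\beta^T$ at $\tilde\beta$. Let $\hat C_s$ have the $p\times p$ blocks $\sum_i\dot\mu_i^TM^TS(\tilde\beta)^{l+l'+1}M'\dot\mu_i$. For a small $\tau>0$, put
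$$\hat W_s=(\hat C_s+\tau I\otimes G)^{-1}\hat B_s,\qquad \hat J=\sum_s\hat W_s^T\hat B_s.$$
Our generalized method of moments (GMM) estimator and its estimated covariance are
$$\hat\beta=\tilde\beta+\hat J^{-1}\sum_s\hat W_s^Tg_s(\tilde\beta),\qquad \hat\Phi=\hat J^{-1}\Big(\sum_s\hat W_s^T\hat C_s\hat W_s\Big)\hat J^{-1}.$$

No $q\times q$ matrix is inverted. The use of powers of $S$ follows Qu and Lindsay (2003). It is essential that $\hat B_s$ includes the derivative of $S(\beta)$. That contribution is negligible for fixed $q$ but is of first order here, much as in continuous updating with many moments (Newey and Windmeijer, 2009).

### 2.3 Large sample properties

Let $\varrho\ge0$ be a bounded continuous loss with convex symmetric sublevel sets. Let $\varrho^*=\mathrm E\,\varrho(N)$ for $N\sim N_p(0,I)$, and put $\beta_h=\beta_0+J^{-1/2}h$.

**Theorem 1.** *Under Conditions C1–C3 in the Appendix, there are statistics $\ell_n\to N_p(0,I)$ in distribution under $\bar P_{\beta_0}$ such that, for every bounded sequence $h$,*
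$$\log(d\bar P_{\beta_h}/d\bar P_{\beta_0})=h^T\ell_n-\tfrac12\|h\|^2+o_p(1).$$
*Consequently, every sequence of estimators $\check\beta$, even one that is told the orbits of $\Sigma$ and $\Gamma$, satisfies*
$$\lim_{a\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le a}\bar{\mathrm E}_{\beta_h}\,\varrho\{J^{1/2}(\check\beta-\beta_h)\}\ge\varrho^*.$$
*The same bound holds for the maximum risk over the orbits.*

**Theorem 2.** *Assume Conditions C1–C4.*

*(a) For every bounded sequence $h$, $J^{1/2}(\hat\beta-\beta_h)\to N_p(0,I)$ in distribution under $\bar P_{\beta_h}$.*

*(b) Let $\mathcal M=\mathcal M_0$. In each of the following cases, (a) holds at every member of the orbits, so that $\varrho^*$ is the exact local minimax risk over them.*

- *There is no auxiliary information, and the columns of all $\mathrm EX_i$ lie in the span of $V$.*
- *The $\phi_k$ and the columns of the $U_k$ lie in the span of $V$, and one of $\Sigma,\Gamma$ is fixed by $\mathcal O$.*

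*(c) Let $\mathcal M=\mathcal M_0$, and let the $\phi_k$ and the columns of the $U_k$ lie in the span of $V$. Then at every $\Sigma$ and $\Gamma$ the auxiliary block contributes $J_2$, in the sense that $J^{-1/2}(\hat W_2^T\hat B_2-J_2)J^{-1/2}\to0$ in probability.*

The first case of (b) covers baseline covariates, time trends, their interactions, and exchangeable normal time-varying covariates. In both cases, an estimator that is invariant under $\mathcal O$ has constant risk on an orbit, so Theorem 1 bounds its risk at each single covariance matrix. This applies, for example, to weighting by any linear or nonlinear shrinkage of the sample eigenvalues.

The next result compares the new bound with the classical one.

**Theorem 3.** *Under Conditions C1 and C2,*
$$\Big(\int t\,d\nu\Big)^{-1}\preceq\mathcal I(\nu)\preceq\int t^{-1}d\nu,\qquad \mathcal I(\nu)\succeq(1-c)\int t^{-1}d\nu.$$
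*Moreover, $\mathcal I(\nu)=\int t^{-1}d\nu$ if and only if $(\int t\,d\nu)^{-1}=\int t^{-1}d\nu$. The same statements hold for $H$, and*
$$\mathcal I(H)=\int_{\lambda>0}\lambda^{-1}\{c-1-2\lambda\operatorname{Re}m(\lambda)\}^2F(d\lambda).\tag{7}$$

Here $\int t^{-1}d\nu$ is the information with known covariance, and $(\int t\,d\nu)^{-1}$ is the information delivered by least squares. In the cases of Theorem 2(b), therefore, whenever the correct correlation would improve on working independence, part of that improvement cannot be learned from the data. The quantity (7) has the form of the free Fisher information of Voiculescu (1993), in its version for rectangular matrices (Benaych-Georges, 2009). The proofs do not use this interpretation.

Inference requires neither averaging over orbits nor invariance of the design.

**Theorem 4.** *Assume Conditions C1–C4, and let $\Sigma$ and $\Gamma$ be nonrandom. For any $p_1\times p$ matrix $\Lambda$ of rank $p_1$,*
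$$(\hat\beta-\beta_0)^T\Lambda^T(\Lambda\hat\Phi\Lambda^T)^{-1}\Lambda(\hat\beta-\beta_0)\to\chi^2_{p_1}$$
*in distribution. Further, let $M$ be a fixed linear combination of the basis matrices that is symmetric with eigenvalues bounded below by a positive constant. Let $\Phi_M$ be the sandwich covariance of GEE with inverse working covariance $M$. Then $\hat\Phi\preceq\{1+o_p(1)\}\Phi_M$.*

Thus a correct guess of the correlation structure is still fully exploited. Finally, for isotropic covariates the bound is attained without normal errors.

**Theorem 5.** *Assume Conditions C1 and C4, with $r=0$, $\mathcal M=\{I\}$ and no auxiliary information. Let the entries of the $X_i$ be independent $N(0,1)$ variables. Let the errors be independent of the covariates and have any law such that $n^{-1}\sum_i\varepsilon_i\varepsilon_i^T$ has norm $O_p(1)$ and its spectral distribution converges in probability to $F$, with $H$ as in C2. Then, with $J=nq\,\mathcal I(H)I$,*
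$$\limsup_n\mathrm E\,\varrho\{J^{1/2}(\hat\beta-\beta)\}\le\varrho^*.$$

## 3 Numerical Illustration

The values in this section are exact limits, not simulation results. Let the eigenvalues of $\Sigma^{-1}$ follow the standard Marchenko–Pastur law with mean $1$ and variance $\kappa<1$. Then $\int t^{-1}dH=1$ and $(\int t\,dH)^{-1}=1-\kappa$.

The Stieltjes transform $\sigma(w)$ of that law satisfies $\kappa w\sigma^2+(w-1+\kappa)\sigma+1=0$. Put
$$y(z)=\{1+zm(z)\}/c=\int\lambda(\lambda-z)^{-1}F(d\lambda).$$
By (4), $y=m\,\sigma(-m)$, and hence
$$(c+\kappa z)y^2-\{1+c-(1-\kappa)z\}y+1=0.$$
Where $F$ has positive density the two roots are conjugate. This gives $\{c-1-2\lambda\operatorname{Re}m(\lambda)\}/\lambda=(c+\kappa)/(c+\kappa\lambda)$. Therefore (7) equals $(1+c/\kappa)^2y'(-c/\kappa)$. At $z=-c/\kappa$ the quadratic equation gives $y=\kappa/(c+\kappa)$ and $y'=y^2(1-\kappa+\kappa y)$, so
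$$\mathcal I(H)=1-\frac{c\kappa}{c+\kappa}.$$

**Table 1.** Efficiency relative to known covariance when $\kappa=0.8$.

| $c=q/n$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Working independence, $1-\kappa$ | 0.20 | 0.20 | 0.20 | 0.20 |
| Inverse sample covariance, $1-c$ | 0.75 | 0.50 | 0 | undefined |
| Bound, attained by $\hat\beta$ | 0.81 | 0.69 | 0.56 | 0.43 |

Suppose that $\Gamma$ has this spectrum and that its alignment measure is $H\,I_r$, as it is for a generic orientation. Then the last row is also the fraction of the classical auxiliary information that can be realized.

The results also cover tables computed from a finite external study. Suppose that $N_k$ external subjects in subgroup $k$ follow (1), and that their means $\bar Y_k^*$ and $\bar X_k^*$ are reported. Conditionally on the covariates, $N_k^{1/2}(\bar Y_k^*,\bar X_k^*)$ is one more observation from (1). Our conditions place no limit on leverage, so the table adds $\sum_kN_k\bar X_k^{*T}\Sigma^\sharp\bar X_k^*$ to $J$. The matrix $\Sigma^\sharp$ is still computed at $c=\lim q/n$. However large the external study is, the size of the internal sample limits the fraction of its information that can be used.

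## 4 Discussion

We have found the cost of an unknown correlation when the number of measurements is comparable to the number of subjects. The cost comes entirely from the unknown orientation within the orbit, since $\hat\beta$ does as well as an estimator that is told the orbit.

Three limitations remain. First, normal errors are assumed except in Theorem 5. The minimax lower bound applies to every larger class of errors, but we have not proved attainment there for general designs. Second, the link is linear, and the auxiliary model (2) has one random time-varying covariate. Third, outside the cases of Theorem 2(b), our result identifies the best average risk over the orbits, and the minimax risk may be larger.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The constant $C$ may change from line to line.

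**C1.** $q/n\to c\in(0,\infty)$, and $p$, $K$ and $r$ are fixed.

**C2.** The eigenvalues of $\Sigma$ and $\Gamma$ lie in a fixed interval $[1/b_0,b_0]$. For each matrix, the weak limits $H$ and $\nu$ exist. (They always exist along subsequences.)

**C3.** $\mathrm EG$ is nonsingular. With auxiliary information, $\beta_{01}\ne0$ is fixed. Without it, $X_i$ is an arbitrary nonrandom matrix plus a matrix of $N_p(0,\Upsilon)$ rows, all independent, where $\Upsilon\succeq0$ may be zero.

**C4.** $\mathcal M$ has a fixed number of elements, all of bounded norm. Also $L\to\infty$, $\tau\to0$ and $L+\log(1/\tau)=o(\log n)$.

The lemmas concern one $n\times q$ matrix $E$ whose rows, given a Haar element $O\in\mathcal O$, are independent $N_q(0,\Sigma_O)$, where $\Sigma_O=O\Sigma O^T$. Let $f$ be its marginal density, and put
$$S=E^TE/n,\qquad \Xi=\mathrm E(\Sigma_O^{-1}\mid E).$$
Then $\Xi$ is a function of $S$, and $\nabla\log f(E)=-E\Xi$. There is a constant $b\ge b_0$ such that $\|S\|\le b$ with probability tending to one. Also, $\mathrm E\|S\|^l\le C^l$ for $l\le n$.

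The function $m$ is the Stieltjes transform of a compactly supported law on $[0,\infty)$, so $\operatorname{Im}\{zm(z)\}\ge0$. Hence the last function in (4) maps the upper half-plane to itself. It is real analytic on the negative axis and equals $-1/\{z-t+O(1/z)\}$ near infinity. Thus $Q_t$ exists, has mean $t$, and has bounded support uniformly in $t\le b_0$.

We use three published results.

*Spectral limits.* The spectral distribution of $S$ converges to $F$. The function $m$ extends continuously to $(0,\infty)$, where $F$ has a continuous density (Silverstein and Choi, 1995). For $O=I$ and nonrandom $T$ of bounded trace norm,
$$\operatorname{tr}\big[T\{(S-z)^{-1}+z^{-1}(I+m(z)\Sigma)^{-1}\}\big]\to0$$
in probability (Rubio and Mestre, 2011). With the norm bounds above, this gives, for $l\ge0$ and $e\in\{0,1\}$,
$$V^TS^l\Sigma_O^{-e}V\to\iint\lambda^lt^{-e}Q_t(d\lambda)\nu(dt),\qquad \frac1q\operatorname{tr}(S^l\Sigma_O^{-e})\to\iint\lambda^lt^{-e}Q_t(d\lambda)H(dt)\tag{A.1}$$
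in $L^2$. The laws of the left sides do not depend on $O$.

*Linear functions of a rotation.* If $U$ is a Haar orthogonal $n\times n$ matrix and $\|T\|_F^2=n$, then $\operatorname{tr}(TU)$ is within $C/n$ of $N(0,1)$ in total variation (Meckes, 2008). Given $S$ and $O$, the law of $E$ is invariant under left rotations. So, for nonrandom $\Delta$ and any matrix $\Pi=\Pi(S)$,
$$\langle\Delta,E\Pi\rangle\ \text{is conditionally within }C/n\text{ of }N\{0,\operatorname{tr}(\Delta\Pi^TS\Pi\Delta^T)\}.\tag{A.2}$$
The conditional mean and variance in (A.2) are exact.

*Poincaré inequality.* Haar measure on $SO(d)$, with the Frobenius metric, satisfies $\operatorname{Var}(\varphi)\le Cd^{-1}\mathrm E\|\nabla\varphi\|^2$ (Meckes, 2019, Chapter 5).

The function
$$S\mapsto\log\int\exp\{-n\operatorname{tr}(S\Sigma_O^{-1})/2\}\,dO$$
is convex, is invariant under $S\mapsto OSO^T$, and has gradient $-n\Xi/2$. The gradient inequality gives
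$$\operatorname{tr}(\Xi S)\le\operatorname{tr}(\Xi\,OSO^T)\qquad\text{for all }O\in\mathcal O.\tag{A.3}$$
For $r=0$, this is the familiar statement that $\Xi$ and $S$ commute and have oppositely ordered eigenvalues (Lewis, 1996). For $r>0$ they need not commute, and the first lemma provides a substitute. In an orthonormal basis that begins with $V$, write
$$S=\begin{pmatrix}S_0&a^T\\a&A\end{pmatrix},\qquad \Xi=\begin{pmatrix}\Xi_0&\theta^T\\\theta&\Theta\end{pmatrix}.$$

**Lemma 1.** *Let $\|S\|,\|\Xi\|\le b$, assume (A.3), and fix $\eta\in(0,1)$. Call the intervals $[i\eta,(i+1)\eta)$ windows. Let $P_1,\dots,P_N$ be the nonzero spectral projections of $A$ on windows, in increasing order, and put $a_j=P_ja$ and $\theta_j=P_j\theta$. Let $e_j^-\le e_j^+$ be the extreme eigenvalues of $\Theta$ compressed to the range of $P_j$, and put $o_j=e_j^+-e_j^-$. Then, with $C$ depending only on $b$ and $r$,*
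$$A\Theta-\Theta A=\theta a^T-a\theta^T,\qquad \|\theta_ja_j^T-a_j\theta_j^T\|\le\eta\,o_j,\qquad \sum_jo_j\le C\eta^{-1/2}.$$

*Proof.* By (A.3), every orthogonal matrix $O$ of order $q-r$ satisfies
$$0\le\operatorname{tr}\{\Theta(OAO^T-A)\}+2\operatorname{tr}\{\theta^T(O-I)a\}.\tag{A.4}$$
Differentiating at $O=I$ in all antisymmetric directions gives the first claim. Compress that identity by $P_j$. Its left side becomes the commutator of two symmetric matrices whose spectra have lengths at most $\eta$ and $o_j$. This gives the second claim.

Let $\lambda_j$ be the left endpoint of the window of $P_j$. Let $x_j^\pm$ be unit eigenvectors of the compression with eigenvalues $e_j^\pm$. Fix an integer $d\ge1$ and a family of disjoint pairs $(j,j+d)$. Let $O$ exchange $x_j^-$ and $x_{j+d}^+$ for each pair, and let it fix the orthogonal complement of these vectors.

Write $A=\bar A+A'$ with $\bar A=\sum_j\lambda_jP_j$ and $\|A'\|\le\eta$. Then
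$$\operatorname{tr}\{\Theta(O\bar AO^T-\bar A)\}=-\sum_{\rm pairs}(\lambda_{j+d}-\lambda_j)(e_{j+d}^+-e_j^-).$$
The matrix $OA'O^T-A'$ has norm at most $2\eta$ and rank at most $N\le1+b/\eta$, so it contributes at most $C$ to (A.4). The last term of (A.4) is at most $4rb^2$, however many pairs are exchanged. Hence the displayed sum over pairs is at most $C$.

Keep only pairs with $e_{j+d}^+>e_j^-$, and split them into two disjoint families by the parity of $\lfloor j/d\rfloor$. Since $\lambda_{j+d}-\lambda_j\ge d\eta$, we obtain $\sum_{j\le N-d}(e_{j+d}^+-e_j^-)_+\le C/(d\eta)$. Therefore
$$\sum_jo_j\le C/(d\eta)+2bd.$$
Taking $d=\lceil\eta^{-1/2}\rceil$ completes the proof. $\square$

**Lemma 2.** *For every $\epsilon>0$ there are an integer $L_0$ and uniformly bounded $S$-measurable coefficients $x_l\in\mathbb R$ and $T_l\in\mathbb R^{r\times r}$ such that*
$$\limsup_n\mathrm E\Big[\frac1q\Big\|S^{1/2}\Big(\Xi-\sum_{l\le L_0}x_lS^l\Big)\Big\|_F^2+\Big\|S^{1/2}\Big(\Xi V-\sum_{l\le L_0}S^lVT_l\Big)\Big\|_F^2\Big]\le\epsilon.$$

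*Proof.* The spectral distribution of $A$ converges to $F$. Each $a^TA^la$ is a polynomial in the matrices $V^TS^{l'}V$. By (A.1), the measure $\operatorname{tr}\{a^T1(A\in\cdot)a\}$ therefore converges in probability to a nonrandom measure $F_a$.

Take $0<\eta<\delta<1$ such that no positive multiple of $\eta$ is an atom of $F_a$. Among the windows that meet $[0,b]$, call a window *low* if its left endpoint is below $\delta$. Call any other one *heavy* if its $F$-mass is at least $\delta\eta$, and *light* otherwise. We work on an $S$-measurable event of probability tending to one on which $\|S\|\le b$. Off this event we set all coefficients to zero, at a cost of $o(1)$.

*Step 1: the block $\Theta$.* By Lemma 1, $\|A\Theta-\Theta A\|_F\le C$. In an eigenbasis of $A$, the entries of $\Theta$ that join eigenvalues at distance at least $\eta'$ thus have squared sum at most $C/\eta'^2$. Any other entry that joins two different windows has its row eigenvalue within $\eta'$ of a positive endpoint. Each row has norm at most $b$, and $F$ has no positive atoms. Letting $n\to\infty$ and then $\eta'\to0$ shows that the entries joining different windows have squared sum $o_p(q)$.

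The density of $F$ is bounded on $[\delta,\infty)$, so $\operatorname{rank}(P_j)/q\le C_\delta\eta+o_p(1)$ for every window that is not low. Rows in low windows receive weight at most $2\delta$ from $A$. As $\sum_jo_j^2\le C\eta^{-1/2}$, we get
$$\frac1q\Big\|A^{1/2}\Big(\Theta-\sum_{j\text{ not low}}e_j^-P_j\Big)\Big\|_F^2\le C\delta+C_\delta\eta^{1/2}+o_p(1).$$

*Step 2: the block $\theta$.* The matrix $\Xi_0=V^T\Sigma^{-1}V$ does not depend on $O$. Given $O$, regress the first $r$ coordinates of a row of $E$ on the others. Call the coefficient matrix $\gamma$. It has bounded norm, and the residual covariance is $\Xi_0^{-1}$. Thus
$$\theta=-\mathrm E(\gamma\mid S)\,\Xi_0,\qquad a=A\gamma+\xi.$$
Condition on $O$ and on the last $q-r$ columns of $E$. In an eigenbasis of $A$, the rows of $\xi$ are then independent $N_r(0,\lambda\Xi_0^{-1}/n)$, where $\lambda$ is the corresponding eigenvalue.

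For a heavy window, it follows that
$$a_j^Ta_j=\gamma^TA^2P_j\gamma+n^{-1}\operatorname{tr}(AP_j)\,\Xi_0^{-1}+o_p(1)\succeq C^{-1}\delta^2\eta\,I$$
with probability tending to one. We include these inequalities in our event. Put $K_j=\theta_j^Ta_j(a_j^Ta_j)^{-1}$, which is bounded for fixed $\delta$ and $\eta$. Then
$$\theta_j-a_jK_j=(\theta_ja_j^T-a_j\theta_j^T)\,a_j(a_j^Ta_j)^{-1}.$$
By Lemma 1,
$$\sum_{j\text{ heavy}}\|\theta_j-a_jK_j\|_F^2\le C\delta^{-2}\eta\sum_jo_j^2\le C\delta^{-2}\eta^{1/2}.$$

Let $P$ be the spectral projection on the light windows, whose total $F$-mass is at most $C\delta$. With $A^{-1}$ taken on the range of $P$,
$$P\theta+A^{-1}Pa\,\Xi_0=A^{-1}P\,\mathrm E(\xi\mid S)\,\Xi_0.$$
Jensen's inequality gives
$$\mathrm E\|A^{1/2}(P\theta+A^{-1}Pa\,\Xi_0)\|_F^2\le n^{-1}\operatorname{tr}(\Xi_0)\,\mathrm E\operatorname{rank}(P)\le C\delta+o(1).$$
On the low windows we approximate $\theta$ by zero, at a cost of $C\delta$.

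*Step 3: polynomials.* Choose $\delta$, and then $\eta$, so that all these errors are small. The approximations are finite combinations, with bounded coefficients, of matrices $\varphi(A)$ and $\varphi(A)a$. Here $\varphi(\lambda)$ is the indicator of a window that is not low, or that indicator divided by $\lambda$. Each $\varphi$ is bounded and continuous $(F+F_a)$-almost everywhere. We may therefore replace it by a polynomial that is close in $L^2(F+F_a)$, with arbitrarily small limiting error.

Regard $A$ and $a$ as $P_\perp SP_\perp$ and $P_\perp SV$. Then $\Xi-\Theta$ and $S^l-A^l$ have bounded rank and norm, so they are negligible in the first term of the lemma. For the second term, $\Xi V=V\Xi_0+\theta$. Also, $A^la=(P_\perp S)^{l+1}V$ is a combination of $V,SV,\dots,S^{l+1}V$ with bounded $r\times r$ coefficients on the right. This proves the lemma. $\square$

**Lemma 3.** *We have $\|\mathrm E(\Xi S\Xi)-\Sigma^\sharp\|\to0$. Moreover, for every $\epsilon>0$ there are nonrandom coefficients, not depending on $n$, such that $\Pi=\sum_{l\le L_0}S^l(x_lP_\perp+VT_lV^T)$ satisfies*
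$$\limsup_n\|\mathrm E\{(\Xi-\Pi)^TS(\Xi-\Pi)\}\|\le\epsilon.$$

*Proof.* For $\psi(\lambda)=\sum_l\lambda^ly_l$ with $y_l\in\mathbb R^r$, we have
$$\Big\|S^{1/2}\Big(\Xi Vu-\sum_lS^lVy_l\Big)\Big\|^2=\|S^{1/2}\Xi Vu\|^2-\mathcal Q_n(\psi),\tag{A.5}$$
where
$$\mathcal Q_n(\psi)=2\sum_ly_l^TV^TS^{l+1}\Xi Vu-\sum_{l,l'}y_l^TV^TS^{l+l'+1}Vy_{l'}.$$
Since $V^TS^l\Xi V=\mathrm E(V^TS^l\Sigma_O^{-1}V\mid S)$, (A.1) shows that the coefficients of $\mathcal Q_n$ converge in $L^2$ to those of the criterion in (5).

The left side of (A.5) is nonnegative, so nonrandom $\psi$ give $\liminf\mathrm E\|S^{1/2}\Xi Vu\|^2\ge u^T\mathcal I(\nu)u$. The bounded random $\psi$ of Lemma 2 gives $\limsup\mathrm E\|S^{1/2}\Xi Vu\|^2\le u^T\mathcal I(\nu)u+\epsilon\|u\|^2$. Hence the limit is $u^T\mathcal I(\nu)u$.

It follows that any nonrandom near-maximizer of (5) makes the limiting mean of (A.5) small. Choosing one for each coordinate vector $u$ defines the $T_l$. The same argument with normalized traces gives $q^{-1}\mathrm E\operatorname{tr}(\Xi S\Xi)\to\mathcal I(H)$ and defines the $x_l$.

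Both expected matrices in the lemma commute with $\mathcal O$. Each is therefore block diagonal, with a multiple of the identity as its second block. The convergence just proved for the first block and the normalized trace thus implies convergence in operator norm. $\square$

Call $\Delta$ *admissible* if it is the sum of two parts. The first is nonrandom with bounded Frobenius norm. The second is a combination, with nonrandom $O(1/n)$ coefficients, of boundedly many matrices of the same type as $E$ that are independent of $E$ and of each other.

**Lemma 4.** *Let $l,l'\le L=o(\log n)$, let $M$ and $M'$ have bounded norm, and put $\Psi(E)=ES^lM$. The following hold whether the rotations are fixed or Haar distributed.*

*(a) In the Frobenius norm, the first and second derivatives of $\Psi$ are bounded by $\omega$ and $n^{-1/2}\omega$, where $\omega=\{C(1+\|S\|)\}^{2L+1}$. Each fixed moment of $\omega$ is $n^{o(1)}$.*

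*(b) For admissible $\Delta$ and $\Delta'$, the variances of $\langle\Delta,\Psi'(E)[\Delta']\rangle$ and $\operatorname{tr}(\Delta M^TS^{l+l'+1}M'\Delta'^T)$ are at most $n^{-1+o(1)}$.*

*(c) For admissible $\Delta$ and $\Delta'$, $\mathrm E\langle\Delta,\Psi'(E)[\Delta']\rangle=\mathrm E\{\langle\Delta,\Psi(E)\rangle\langle\Delta',E\Sigma_O^{-1}\rangle\}$. For Haar $O$, we may replace $\Sigma_O^{-1}$ by $\Xi$.*

*Proof.* Part (a) follows from the product rule and $\|E\|=(n\|S\|)^{1/2}$. Part (c) is Gaussian integration by parts, followed by conditioning on the data.

By the product rule again, the gradient of either statistic in (b), with respect to $E$ or to any other random matrix involved, has fourth moment at most $n^{-2+o(1)}$. The Gaussian Poincaré inequality handles the Gaussian factors. A variation $dO$ changes $E$ by at most $\|E\|\,\|dO\|_F$. So the gradient in a rotation has second moment at most $n^{o(1)}$, and the Poincaré inequality on each component of $\mathcal O$ supplies the factor $C/q$.

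It remains to check that the two components have the same mean. The statistic is a polynomial of degree less than $q-r$ in the entries of the rotation. Each monomial omits some column, and changing the sign of that column exchanges the components. The Efron–Stein inequality now combines the independent factors. $\square$

*Proof of Theorem 1.* We use the coordinates $h=J^{1/2}(\beta-\beta_0)$. By Theorem 3, whose proof is independent of this one, the eigenvalues of $\Sigma^\sharp$ and $\Gamma^\sharp$ lie in $[1/b_0,b_0]$. With auxiliary information, $\mathrm EG$ equals $\sum_kn_k\bar X_k^T\bar X_k$ plus $n\operatorname{tr}\Gamma$ in the first diagonal entry. So in all cases the eigenvalues of $G_0=J^{-1/2}(\mathrm EG)J^{-1/2}$ are bounded away from zero and infinity. In the auxiliary case we also have $|\beta_1-\beta_{01}|\le C\|h\|/n$.

Let $E_1$ and $E_2$ be the residual matrices of the two blocks at $\beta_0$. Since $\zeta_k(\beta)-\zeta_k(\beta_0)=-\bar X_k(\beta-\beta_0)/\beta_1$, the residual matrices at $\beta_h$ are
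$$E_1-\sum_\alpha h_\alpha D_{1\alpha},\qquad E_2-\frac{\beta_{01}}{\beta_1}\sum_\alpha h_\alpha D_{2\alpha}.\tag{A.6}$$
Here the $D_{1\alpha}$ are admissible for $E_1$, and the $D_{2\alpha}$ are nonrandom with bounded Frobenius norm. By (6) and Lemma 4(b) with $l=0$,
$$\operatorname{tr}(D_{1\alpha}\Sigma^\sharp D_{1\alpha'}^T)+\operatorname{tr}(D_{2\alpha}\Gamma^\sharp D_{2\alpha'}^T)=1(\alpha=\alpha')+o_p(1),\tag{A.7}$$
and the left side has mean exactly $1(\alpha=\alpha')$.

We claim that, for every nonrandom sequence $\Delta$ of bounded Frobenius norm,
$$\log\frac{f(E-\Delta)}{f(E)}=\langle\Delta,E\Xi\rangle-\tfrac12\operatorname{tr}(\Delta\Sigma^\sharp\Delta^T)+o_p(1).\tag{A.8}$$
Put $\sigma(E)=\langle\Delta,E\Xi\rangle$ and $\sigma_\epsilon(E)=\langle\Delta,E\Pi\rangle$, with $\Pi$ from Lemma 3. By (A.2) and Lemma 3,
$$\mathrm E\sigma^2=\operatorname{tr}(\Delta\Sigma^\sharp\Delta^T)+o(1),\qquad \limsup\mathrm E(\sigma-\sigma_\epsilon)^2\le C\epsilon.$$

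The left side of (A.8) equals $\int_0^1\sigma(E-t\Delta)\,dt$. By convexity of the $\chi^2$ divergence, the density of $E-t\Delta$ relative to $f$ has second moment at most $\exp(b_0\|\Delta\|_F^2)$. By the Cauchy–Schwarz inequality, replacing $\sigma$ by $\sigma_\epsilon$ in the integral therefore costs at most $C\epsilon^{1/2}+o(1)$ in $L^1$. Lemma 4 gives, uniformly in $t\in[0,1]$,
$$\sigma_\epsilon(E-t\Delta)=\sigma_\epsilon(E)-t\,\mathrm E(\sigma_\epsilon\sigma)+o_p(1).$$
Letting $\epsilon\to0$ proves (A.8).

By Lemma 4(b), the conditional variance of $\sigma_\epsilon$ is asymptotically nonrandom. So (A.2) shows that $\sigma_\epsilon$, and hence $\sigma$, is asymptotically normal. These statements hold for every bounded sequence $\Delta$, and thus uniformly over bounded sets.

Up to a factor free of $\beta$, the likelihood under $\bar P_\beta$ is the product of the marginal densities of the matrices in (A.6). Let $\ell^{(s)}$ have coordinates $\langle D_{s\alpha},E_s\Xi^{(s)}\rangle$, where $\Xi^{(s)}$ is the matrix $\Xi$ of block $s$, and put $\ell_n=\ell^{(1)}+\ell^{(2)}$. Apply (A.8) to the second block, and to the first block conditionally on the covariates. With (A.7), this gives the stated expansion.

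Given the covariates, $\ell^{(1)}$ is asymptotically normal with an asymptotically nonrandom covariance, while $\ell^{(2)}$ is a function of the covariates. Hence $\ell_n\to N_p(0,I)$. The risk bound is now the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). The last statement holds because a maximum is at least an average. $\square$

*Proof of Theorem 2.* We continue in the coordinates $h$. We first derive an expansion that holds both for fixed and for Haar rotations. Let $g_s$ stack the variables $\langle D_{s\alpha},\Psi(E_s)\rangle$, where $\Psi$ runs over the maps given by $l\le L$ and $M\in\mathcal M$. Let $B_s$ have entries $\mathrm E\langle D_{s\alpha},\Psi'(E_s)[D_{s\alpha'}]\rangle$, and put
$$C_s=\mathrm E(g_sg_s^T),\qquad W_s=(C_s+\tau I\otimes G_0)^{-1}B_s,\qquad \mathcal A=\sum_sW_s^TB_s.$$

The least squares estimator satisfies $\tilde h=O_p(1)$. By (A.6), the instruments of the second block differ from the $D_{2\alpha}$ by matrices of Frobenius norm $O_p(1/n)$ that lie in the span of the $D_{2\alpha}$. By (A.2), the projection of $\Psi(E_2)$ on this span is $O_p(n^{o(1)})$. Lemma 4 therefore shows that
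$$g_s(\tilde\beta)-(g_s-\hat B_s\tilde h),\qquad \hat B_s-B_s,\qquad \hat C_s-C_s,\qquad J^{-1/2}GJ^{-1/2}-G_0$$
are all $O_p(n^{-1/2+o(1)})$. The number of equations, $1/\tau$, $\|B_s\|$ and $\|C_s\|$ are at most $n^{o(1)}$. Hence $\hat W_s-W_s$ is also $O_p(n^{-1/2+o(1)})$.

For every $u$,
$$u^TW_s^TB_su=\max_w\{2w^TB_su-w^T(C_s+\tau I\otimes G_0)w\}.\tag{A.9}$$
Restricting $w$ to the equations with $s=1$, $l=0$ and $M=I$ gives $\mathcal A\succeq G_0/(b_0+\tau)$. Consequently,
$$\hat h=\mathcal A^{-1}\sum_sW_s^Tg_s+o_p(1).\tag{A.10}$$

(a) Under $\bar P_{\beta_0}$, Lemma 4(c) gives $B_s=\mathrm E(g_s\ell^{(s)T})$. Thus $W_s$ minimizes
$$\mathrm E\|\ell^{(s)}-W^Tg_s\|^2+\tau\operatorname{tr}\{W^T(I\otimes G_0)W\}.$$
For large $n$, the matrix $\Pi$ of Lemma 3 is a fixed combination of the $S^lM$ with $l\le L$ and $M\in\mathcal M_0$. Since $\tau\to0$ and $\epsilon$ is arbitrary, (A.2) shows that the minimum tends to zero.

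Hence $W_s^Tg_s-\ell^{(s)}\to0$ in $L^2$, and $\mathcal A=\sum_s\mathrm E(\ell^{(s)}\ell^{(s)T})+o(1)\to I$. By (A.10), $\hat h=\ell_n+o_p(1)$. Theorem 1 and Le Cam's third lemma give (a).

(b) In both cases, $\hat\beta$ is unchanged when all $Y_i$ and $X_i$ are multiplied by the same $O\in\mathcal O$. This operation rotates $\Sigma$ and $\Gamma$ together and preserves the rest of the model. At most one of the two orbits has more than one point, so the operation reaches every member of the orbits. The law of $\hat\beta$ is therefore the same at all members, and it equals the law under $\bar P_\beta$.

(c) Here $D_{2\alpha}O=D_{2\alpha}$, and the basis matrices commute with $\mathcal O$. So $B_2$, $C_2$ and $G_0$ are the same for fixed and for Haar rotations. By the proof of (a), $W_2^TB_2=J^{-1/2}J_2J^{-1/2}+o(1)$, which gives the claim. $\square$

*Proof of Theorem 3.* Since $Q_t$ has mean $t$, (5) can be written as
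$$u^T\Big\{\int t^{-1}d\nu-\mathcal I(\nu)\Big\}u=\inf_\psi\iint\lambda\{u/t-\psi(\lambda)\}^T\nu(dt)\{u/t-\psi(\lambda)\}Q_t(d\lambda).\tag{A.11}$$
This gives the upper bound. Maximizing (5) over constant $\psi$ gives the lower bound $(\int t\,d\nu)^{-1}$.

Let $m_F$ be the Stieltjes transform of $F$, so that $m=cm_F-(1-c)/z$. If $c<1$, the support of $F$ is bounded away from zero. By (4), the same holds uniformly for the $Q_t$, and $\int\lambda^{-1}Q_t(d\lambda)=1/\{t(1-c)\}$. Approximating $\psi(\lambda)=(1-c)u/\lambda$ by polynomials gives the bound with the factor $1-c$. For $c\ge1$ that bound is trivial.

There is a compact interval in $(0,\infty)$ on which $\operatorname{Im}m>0$. There, $Q_t$ has density $t\operatorname{Im}m/(\pi\lambda|1+tm|^2)$, which is bounded below uniformly in $t\in[1/b_0,b_0]$. Hence (A.11) is at least a positive multiple of
$$\min_y\int t\,(u/t-y)^T\nu(dt)(u/t-y)=u^T\Big\{\int t^{-1}d\nu-\Big(\int t\,d\nu\Big)^{-1}\Big\}u.$$
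This proves the characterization of equality. The arguments for $H$ are the same.

By (4), the measure $\int t^{-1}Q_t\,H(dt)$ has Stieltjes transform $-z^{-1}\int t^{-1}dH-m\,m_F$. Taking imaginary parts shows that its density with respect to $F$ on $(0,\infty)$ is
$$\psi^*(\lambda)=(1-c)/\lambda-2c\operatorname{Re}m_F(\lambda)=\{c-1-2\lambda\operatorname{Re}m(\lambda)\}/\lambda.$$
The criterion in (5) is then $\int\lambda(2\psi^*\psi-\psi^2)\,dF$. Polynomials are dense in $L^2(\lambda\,dF)$, so its supremum is (7). $\square$

*Proof of Theorem 4.* Use (A.10) with fixed rotations, and put $\mathcal C=\sum_sW_s^TC_sW_s\preceq\mathcal A$. Lemma 4(c) and the Cauchy–Schwarz inequality give
$$(u^T\mathcal Au)^2\le C\|u\|^2\,u^T\mathcal Cu.$$
As $\mathcal A$ is bounded below, the eigenvalues of $\mathcal A$ and $\mathcal C$ are bounded away from zero and infinity.

Apply (A.2) to the second block, and to the first block given the covariates. By Lemma 4(b), the conditional covariances equal $W_s^TC_sW_s+o_p(1)$. Hence $\mathcal C^{-1/2}\sum_sW_s^Tg_s\to N_p(0,I)$. In the coordinates $h$, we have $\hat\Phi=\mathcal A^{-1}\mathcal C\mathcal A^{-1}+o_p(1)$. The test statistic depends on the contrast only through its row space, so we may take its rows to be orthonormal in these coordinates. The $\chi^2$ limit follows.

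Let $B_M$ and $C_M$ be the expected negative derivative and the covariance of the GEE estimating function. In the coordinates $h$, their eigenvalues are bounded away from zero and infinity. In (A.9), choose the bounded $w$ that gives these equations the weights $C_M^{-1}B_Mu$. This yields $\mathcal A\succeq B_MC_M^{-1}B_M-C\tau I$. Since $\mathcal A^{-1}\mathcal C\mathcal A^{-1}\preceq\mathcal A^{-1}$, the comparison follows. $\square$

*Proof of Theorem 5.* Condition on the error matrix $E$, and use the coordinates $h=(nq)^{1/2}(\beta-\beta_0)$. The matrices $D_\alpha$ then have independent $N\{0,1/(nq)\}$ entries, so $g$ is exactly normal. Its covariance has blocks $q^{-1}\operatorname{tr}(S^{l+l'+1})I$.

The conditional mean of $\langle D_\alpha,\Psi'(E)[D_{\alpha'}]\rangle$ is zero for $\alpha\neq\alpha'$. For $\alpha=\alpha'$ it is the normalized divergence of $E\mapsto ES^l$, namely
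$$\frac1{nq}\Big\{(n+l)\operatorname{tr}S^l+\sum_{j=1}^l\operatorname{tr}S^j\operatorname{tr}S^{l-j}\Big\}.\tag{A.12}$$
The derivative bounds of Lemma 4(a) are deterministic. The Gaussian Poincaré inequality in the $D_\alpha$ gives the required concentration. Hence (A.9) and (A.10) hold with conditional expectations. So $\hat h$ is, up to $o_p(1)$, conditionally centered normal with covariance at most $\mathcal A^{-1}$.

For fixed $l$, the limit of (A.12) depends only on $c$ and $F$. It can therefore be computed under normal errors, where Lemma 4(c) and (A.1) identify it as $\iint\lambda^{l+1}t^{-1}Q_t(d\lambda)H(dt)$. Inserting fixed polynomials into (A.9) now gives $\mathcal A\succeq\{\mathcal I(H)-o_p(1)\}I$. The result follows from Anderson's inequality. $\square$
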